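\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\Rej}{\textsc{Rej}}
\newcommand{\eext}{\epsilon_{\mathrm{ext}}}

\title{Randomness Efficient Steganography\\ from a Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A one-time stegosystem hides a single message in innocent traffic so
that even an unbounded observer cannot detect it. Kiayias, Russell and
Shashidhar showed that $(1+o(1))n$ key bits suffice to hide $n$ bits
with security $2^{-n/\operatorname{polylog} n}$, and that $n$ secret
bits and a public seed give security $2^{-n}$. In their model the
channel has min-entropy at least $\delta>0$ after every history, the
sender can sample it after any history, and the seed is independent of
the channel and the starting history. We give a short, elementary proof
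in the same model. Summing a geometric series bounds the probability of
each individual stegotext from below, and a single expectation then
yields both security and correctness. There is no hybrid argument and
no division of seeds or histories into good and bad. The proof applies
to their system with any strong extractor, and its bounds are linear in
the extractor error where theirs involve the cube root. With a standard
polynomial hash, insecurity and decoding error $\epsilon$ are achieved
with an $n$-bit pad and an $O(\log(n/\epsilon))$-bit seed, provided the
symbol length and $1/\delta$ are polynomial in $n$.
\end{abstract}

\section{Introduction}

In Simmons' prisoners' problem~\cite{Sim}, Alice wants to pass a
message to Bob while a warden reads everything she sends. She loses if
the warden notices that a message is there at all. Innocent traffic is
modelled by a \emph{channel}, which specifies the distribution of the
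next symbol after each history, and the warden tries to tell Alice's
transmission from a sample of the channel. Cachin~\cite{Cac} formalized
this for unbounded wardens, and Hopper, Langford and von
Ahn~\cite{HLA} for efficient ones. If Alice can only sample the
channel, her basic tool is \emph{rejection sampling}: she redraws a
covertext until an agreed function maps it to the bits she wants to
convey.

How much key does it take to hide one $n$-bit message from an unbounded
warden? The system of Kiayias, Raekow, Russell and
Shashidhar~\cite{KRRS09} uses at least $(2+o(1))n$ bits. Kiayias,
Russell and Shashidhar~\cite{KRS} reduced this to $(1+o(1))n$, and
theirs is the theorem we reprove. (The later journal
paper~\cite{KRRS14} also reports an asymptotically optimal ratio, for
constant min-entropy, by way of almost $t$-wise independent functions.)

The system of~\cite{KRS} masks the message with a one-time pad and
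embeds it block by block, by rejection sampling against a strong
extractor. All blocks use the same seed, and this is the difficulty:
after the first block the history depends on the seed, so the extractor
guarantee no longer applies directly. The proof in~\cite{KRS}
classifies first distributions and then seeds as good or bad, applies
Markov's inequality twice, and runs an induction over hybrid
distributions. A second argument establishes correctness. The extractor
is that of Raz, Reingold and Vadhan~\cite{RRV}.

The closest other work is in public-key steganography. Von Ahn and
Hopper~\cite{AH}, Backes and Cachin~\cite{BC} and Hopper~\cite{Hop}
embed random-looking bits by rejection sampling against a public hash
function, and Horel et al.~\cite{HPRV} do so with a strong extractor.
The customary analysis of such schemes is the shortest previous route
to the theorem that we know. It bounds the statistical distance for one
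block, extends the bound to many blocks by hybrids, and then accounts
for the event that the sampler gives up.

In this paper we replace these steps by an inequality for individual
outputs. For \emph{every} seed $s$ and \emph{every} sequence of blocks
$x=(x_1,\dots,x_\ell)$,
\[
 \Pr[\text{Alice sends }x\mid s]\;\ge\;
 u_1\cdots u_\ell\cdot\Pr[\text{the channel produces }x].
\]
Here $u_i\in(0,1]$ is an explicit discount, which is below $1$ only
when the hash value of $x_i$ is more likely than it would be under the
uniform distribution. The same inequality, with one further factor that
depends on neither $s$ nor $x$, bounds the probability that Alice sends
$x$ and Bob decodes correctly. Summing the right side over $x$ gives an
expectation over \emph{innocent} traffic, which is independent of the
seed. So the extractor guarantee applies at once, and we never examine
the distribution of the histories that Alice produces. The argument
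consists of Lemmas~\ref{lem:block} and~\ref{lem:product}. It implies
Theorems~2--5 of~\cite{KRS} for the same stegosystem, with smaller
error bounds.

Only this analysis is ours; the stegosystem is that of~\cite{KRS}.
Bounding the ratio of real to ideal transcript probabilities from below
is Patarin's H-coefficient technique~\cite{Pat}, and averaging a
transcript-dependent bound in the ideal world is the expectation method
of Hoang and Tessaro~\cite{HT}. The output distribution of the two-draw
sampler is computed in~\cite[Proposition~6]{KRRS09}. To avoid relying
on~\cite{RRV}, we include a well-known extractor with its proof. It
combines polynomial evaluation, as in Alon et al.~\cite{AGHP}, with the
leftover hash argument~\cite{ILL}. That almost universal hashing gives
short seeds is due to Goldreich and Wigderson~\cite{GW} and Srinivasan
and Zuckerman~\cite{SZ}, and our shorter key comes from this choice of
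extractor.

\section{Preliminaries}

We write $P(x)$ for the probability of $x$ under a distribution $P$,
and $f(P)$ for the distribution of $f(x)$ when $x\gets P$. Logarithms
are binary except for $\ln$, and $z^+=\max\{z,0\}$. Messages are
embedded in blocks of $\eta\ge1$ bits. Throughout, $M=2^\eta$ and $U$
is the uniform distribution on $\{0,1\}^\eta$.

\paragraph{Min-entropy.}
A distribution $P$ is a \emph{$t$-source} if $P(x)\le2^{-t}$ for all $x$.

\paragraph{Statistical distance.}
For distributions $P,Q$ on a finite set,
\[
 \Delta[P,Q]=\tfrac12\sum_x|P(x)-Q(x)|=\sum_x\bigl(P(x)-Q(x)\bigr)^+ .
\]
The probabilities of any event under $P$ and $Q$ differ by at most
$\Delta[P,Q]$.

\subsection{Extractors}

\begin{definition}
A family of maps $E_s:\{0,1\}^\nu\to\{0,1\}^\eta$, indexed by seeds
$s\in\{0,1\}^d$, is a \emph{$(t,\eext)$-strong extractor} if
$\Exp_s\Delta[E_s(P),U]\le\eext$ for every $t$-source $P$, where $s$ is
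uniform.
\end{definition}

The only outside result we use is that $z^w+z^{w/2}+1$ is irreducible
over $\mathbb F_2$ whenever $w=2\cdot3^j$ with $j\ge0$
\cite[Theorem~1.1.28]{vL}. It gives an explicit representation of
$\mathbb F_{2^w}$ by $w$-bit strings.

\begin{lemma}[Standard; cf.~\cite{AGHP,GW,ILL,SZ}]\label{lem:ext}
Let $\nu\ge1$, $0<\eext<1$ and $t=\eta+2\log(1/\eext)$. There is a
polynomial-time $(t,\eext)$-strong extractor with seed length
$d\le6(t+\log\nu)$.
\end{lemma}

\begin{proof}
Let $w$ be the least number $2\cdot3^j$ that is at least $t+\log\nu$,
so $w\le3(t+\log\nu)$. Read $x\in\{0,1\}^\nu$ as a polynomial over
$\mathbb F_2$ of degree less than $\nu$. For
$s=(a,r)\in\mathbb F_{2^w}^2$, let $E_s(x)$ be the first $\eta$ bits of
$r\cdot x(a)$.

Draw $x,x'$ independently from a $t$-source $P$. They coincide with
probability at most $2^{-t}$. If they differ, then $x(a)=x'(a)$ with
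probability at most $\nu2^{-w}\le2^{-t}$. If $x(a)\ne x'(a)$, then
$r\cdot(x(a)-x'(a))$ is uniform, so $E_s(x)=E_s(x')$ with probability
$1/M$. Writing $p_{s,y}$ for the probability of $y$ under $E_s(P)$, we
get
\[
 \Exp_s\sum_y(p_{s,y}-1/M)^2=\Pr[E_s(x)=E_s(x')]-1/M\le2^{1-t}.
\]
By Cauchy--Schwarz,
$\Exp_s\Delta[E_s(P),U]\le\frac12\sqrt{M2^{1-t}}\le\eext$.
\qed
\end{proof}

\subsection{The channel model}

Let $\Sigma=\{0,1\}^b$. A channel assigns to each history
$h\in\Sigma^*$ a distribution $C_h$ on $\Sigma$. It has
\emph{min-entropy $\delta$} if every $C_h$ is a $\delta$-source. Let
$C_h^\pi$ be the distribution of the next $\pi$ symbols, each appended
to the history before the next is drawn. Its probabilities are products
of $\pi$ factors, each at most $2^{-\delta}$, so it is a
$\pi\delta$-source. As in~\cite{KRS}, Alice has an oracle that returns
independent samples of $C_h$ for any $h$ she chooses.

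\subsection{One-time stegosystem}

A one-time stegosystem consists of three efficient algorithms: $SK$
generates a key $\kappa$; $SE(\kappa,m,h)$ uses the oracle to turn a
message $m\in\{0,1\}^n$ into a stegotext $x\in\Sigma^\lambda$; and
$SD(\kappa,x)$ returns a message.

\begin{definition}[Correctness]
The system is \emph{$(\epsilon,\delta)$-correct} if, for every channel
of min-entropy $\delta$ and all $h$ and $m$, we have
$\Pr[SD(\kappa,SE(\kappa,m,h))\ne m]\le\epsilon$.
\end{definition}

\begin{definition}[Security]
An unbounded warden, who may know the channel, names a history $h$ and
then a message $m$. According to a fair coin, he receives either
$SE(\kappa,m,h)$ or a sample of $C_h^\lambda$. The system is
\emph{$(\epsilon,\delta)$-secure} if, on every channel of min-entropy
$\delta$, every warden guesses the coin with probability within
$\epsilon$ of $1/2$.
\end{definition}

Our keys contain an extractor seed. We call the seed \emph{public} if
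the warden receives it after naming $h$ and before naming $m$. Thus, as
in the analysis of~\cite{KRS}, the channel and its starting history are
fixed independently of the seed.

\subsection{Rejection sampling}

Let $P$ be a distribution on a finite set $X$, let
$f:X\to\{0,1\}^\eta$, and let $\rho\ge0$ be an integer. Given a target
$y$, the procedure $\Rej_P^f(y)$ draws up to $\rho$ independent samples
from $P$ and returns the first one that $f$ maps to $y$. If all $\rho$
miss, it returns one further sample. Put
\[
 p_y=\Pr_{x\gets P}[f(x)=y],\qquad
 u(x)=\frac1{\max\{1,Mp_{f(x)}\}},\qquad
 \theta=\Bigl(1-\frac1M\Bigr)^{\rho}\le e^{-\rho/M}.
\]
We call $u(x)\in(0,1]$ the \emph{discount} of $x$ for $(P,f)$. Grouping
the points $x$ by their value $f(x)$ gives
\begin{equation}\label{eq:mean}
 \Exp_{x\gets P}[1-u(x)]=\sum_y(p_y-1/M)^+=\Delta[f(P),U].
\end{equation}

\begin{lemma}\label{lem:block}
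Let $Y\gets U$ and $R\gets\Rej_P^f(Y)$. For every $x\in X$,
\begin{align*}
 \Pr[R=x\text{ and }f(x)=Y]&\ge(1-\theta)\,u(x)P(x),\\
 \Pr[R=x]&\ge u(x)P(x).
\end{align*}
\end{lemma}

\begin{proof}
Let $q=\max\{p_{f(x)},1/M\}$, so that $u(x)=1/(Mq)$. The sampler
accepts $x$ within its first $\rho$ draws exactly when $Y=f(x)$ and,
for some $j<\rho$, it misses $j$ times and then draws $x$. This has
probability
\[
 \frac{P(x)}M\sum_{j=0}^{\rho-1}(1-p_{f(x)})^j
 \;\ge\;\frac{P(x)}M\cdot\frac{1-(1-q)^\rho}{q}
 \;\ge\;(1-\theta)\,u(x)P(x),
\]
using first $p_{f(x)}\le q$ and then $q\ge1/M$. This proves the first
inequality. The disjoint event that the sampler misses $\rho$ times and
then draws $x$ has probability
\[
 \frac{P(x)}M\sum_y(1-p_y)^\rho\;\ge\;\theta P(x)\;\ge\;\theta\,u(x)P(x),
\]
because $p\mapsto(1-p)^\rho$ is convex on $[0,1]$ and the $p_y$ have
average $1/M$. Adding the two bounds proves the second inequality.
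\qed
\end{proof}

\paragraph{Remark.}
With~\eqref{eq:mean}, the lemma gives $\Delta[R,P]\le\Delta[f(P),U]$
for every $\rho$. In~\cite[Lemma~2]{KRS} such a bound is derived from
the assertion that a target drawn from $f(P)$ makes the output
distribution exactly $P$. That assertion holds for unbounded sampling
but can fail for finite $\rho$: if $P=(2/3,1/3)$, $f$ is the identity
and $\rho=1$, the output distribution is $(20/27,7/27)$. Our proof does
not use it.

\section{The construction}

\subsection{A one-time stegosystem}\label{sec:system}

This is the system of~\cite{KRS}, with the block length and the
extractor left free. Fix integers $\eta,\pi\ge1$ and $\rho\ge0$, and
put $\ell=\lceil n/\eta\rceil$ and $\lambda=\ell\pi$. Let
$E_s:\Sigma^\pi\to\{0,1\}^\eta$ be any $(\pi\delta,\eext)$-strong
extractor, with input length $\nu=\pi b$ and seed length $d$.

\begin{description}
\item[Key generation.] Choose a pad $\kappa^{\mathrm{otp}}\in\{0,1\}^n$
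and a seed $s\in\{0,1\}^d$, uniformly and independently.
\item[Embedding.] Split $m\oplus\kappa^{\mathrm{otp}}$ into $\eta$-bit
targets $y_1,\dots,y_\ell$, completing the last with fresh coin tosses
if necessary. For $i=1,\dots,\ell$, let
\[
 P_i=C^\pi_{h\,x_1\cdots x_{i-1}},\qquad x_i\gets\Rej_{P_i}^{E_s}(y_i).
\]
Send $x=(x_1,\dots,x_\ell)$.
\item[Extraction.] Output the exclusive-or of $\kappa^{\mathrm{otp}}$
with the first $n$ bits of the string $E_s(x_1)\cdots E_s(x_\ell)$.
\end{description}

\subsection{Security}

Fix a channel of min-entropy $\delta$ and a history $h$, and write
$C=C_h^\lambda$. Whatever $s$ and $m$ are, the targets $y_i$ are
independent and uniform. The following probabilities, taken with the
seed fixed to $s$, therefore do not depend on $m$:
\begin{align*}
 S_s(x)&=\Pr[\text{Alice sends }x],\\
 T_s(x)&=\Pr[\text{Alice sends }x\text{ and }E_s(x_i)=y_i\text{ for all }i].
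\end{align*}
Any sequence of blocks $x$ determines distributions $P_1,\dots,P_\ell$
as above, and $C(x)=\prod_iP_i(x_i)$. Let $u_i$ be the discount of
$x_i$ for $(P_i,E_s)$, and set $W(s,x)=\prod_iu_i\in(0,1]$.

\begin{lemma}\label{lem:product}
For all $s$ and $x$,
\[
 S_s(x)\ge W(s,x)\,C(x),\qquad T_s(x)\ge(1-\theta)^\ell\,W(s,x)\,C(x).
\]
If $s$ is uniform and $x\gets C$ is independent of $s$, then
$\Exp W\ge1-\ell\eext$.
\end{lemma}

\begin{proof}
Each block uses a fresh uniform target and fresh samples. Hence
$S_s(x)$ and $T_s(x)$ are products over $i$ of the probabilities
bounded in Lemma~\ref{lem:block}, taken at the point $x_i$ with $P=P_i$
and $f=E_s$. Multiplying those bounds gives the two inequalities.

Next, $1-W\le\sum_i(1-u_i)$, since each $u_i$ lies in $[0,1]$.
Condition on $x_1,\dots,x_{i-1}$. Then $P_i$ is a fixed
$\pi\delta$-source, $s$ is still uniform, and $x_i\gets P_i$
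independently of $s$. By~\eqref{eq:mean}, the conditional mean of
$1-u_i$ is $\Exp_s\Delta[E_s(P_i),U]\le\eext$. Sum over $i$.
\qed
\end{proof}

\begin{theorem}\label{thm:security}
For every $\rho\ge0$, the system of Section~\ref{sec:system} is
$(\ell\eext,\delta)$-secure, whether the seed is secret or public.
\end{theorem}

\begin{proof}
We may assume that the seed is public and, by averaging, that the
warden is deterministic. Then $h$ is fixed, and his guess is a function
of $s$ and the sequence he receives. By Lemma~\ref{lem:product}, his
advantage is at most
\[
 \Exp_s\Delta[C,S_s]=\Exp_s\sum_x\bigl(C(x)-S_s(x)\bigr)^+
 \le\Exp[1-W]\le\ell\eext .
\]
\qed
\end{proof}

\subsection{Correctness}

\begin{theorem}\label{thm:correctness}
The system of Section~\ref{sec:system} is
$\bigl(\ell(\eext+e^{-\rho/M}),\delta\bigr)$-correct.
\end{theorem}

\begin{proof}
Bob recovers $m$ whenever every block hits its target. By
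Lemma~\ref{lem:product}, this happens with probability
\[
 \Exp_s\sum_xT_s(x)\ge(1-\theta)^\ell\,\Exp W
 \ge\Exp W-\ell\theta\ge1-\ell(\eext+\theta).
\]
Finally, $\theta\le e^{-\rho/M}$.
\qed
\end{proof}

\subsection{Putting it all together}

\subsubsection{Extractor parameters.}
We first choose parameters that need only Lemma~\ref{lem:ext}.

\begin{theorem}\label{thm:main}
Let $n,b,\eta\ge1$ be integers, $\delta>0$ and $0<\epsilon<1$. Put
\[
 \ell=\Bigl\lceil\frac n\eta\Bigr\rceil,\qquad
 t=\eta+2\log\frac{2\ell}\epsilon,\qquad
 \pi=\Bigl\lceil\frac t\delta\Bigr\rceil,\qquad
 \rho=\Bigl\lceil2^\eta\ln\frac{2\ell}\epsilon\Bigr\rceil .
\]
With the extractor of Lemma~\ref{lem:ext} for $\eext=\epsilon/(2\ell)$,
the system of Section~\ref{sec:system} is $(\epsilon,\delta)$-secure
and $(\epsilon,\delta)$-correct. Its key consists of an $n$-bit secret
pad and a seed of $d\le6(t+\log(\pi b))$ bits, which may be public. The
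stegotext has $\ell\pi$ symbols, and the running time is polynomial in
$n$, $2^\eta$, $b$, $1/\delta$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
Since $\pi\delta\ge t$, Lemma~\ref{lem:ext} supplies a suitable
extractor with the stated seed length. Both $\ell\eext$ and
$\ell e^{-\rho/M}$ are at most $\epsilon/2$, so
Theorems~\ref{thm:security} and~\ref{thm:correctness} give the two
guarantees. Alice samples and hashes at most $\ell(\rho+1)$ blocks of
$\pi$ symbols each, and Bob hashes $\ell$ blocks.
\qed
\end{proof}

Theorems~\ref{thm:security} and~\ref{thm:correctness} also cover the
original choice of extractor and parameters.

\begin{corollary}[Theorems~2--5 of~\cite{KRS}]
Let $n\ge2$, $c>1$, $\eta=\lceil c\log n\rceil$ and
$0<\epsilon,\eext<1$. For the system of Section~\ref{sec:system}, with
the seed secret or public, the following hold.
\begin{enumerate}
\item If $\eext\le(\epsilon/(3\ell))^3$, it is
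$(\epsilon,\delta)$-secure for every $\rho$.
\item If $\eext\le(\epsilon/(6\ell^2))^3$ and
$\rho\ge2n^c\log(3\ell/\epsilon)$, it is $(\epsilon,\delta)$-secure and
$(\epsilon,\delta)$-correct.
\item If $\rho\ge2n^c\log(\eext^{-1/3})$, it is
$(3\ell\eext^{1/3},\delta)$-secure and
$(4\ell^2\eext^{1/3},\delta)$-correct.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case $\ell\eext$ is below the claimed insecurity. As
$M\le2n^c$, the condition $\rho\ge2n^c\log z$ with $z\ge1$ gives
$e^{-\rho/M}\le1/z$. The decoding error is therefore at most
$\epsilon/6+\epsilon/3$ in case~2, and at most $2\ell\eext^{1/3}$ in
case~3.
\qed
\end{proof}

\subsubsection{Randomness efficiency.}
Take $\eta=\lceil c\log n\rceil$ in Theorem~\ref{thm:main}, for a
constant $c>1$. This is the block length of~\cite{KRS}, and it keeps
their bounds on the length of the stegotext and the number of samples.
For all $b$ and $\delta$ the seed has $O(\log(n/\epsilon)+\log\nu)$
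bits, against $O(\log^2\nu\cdot\log t\cdot\log(n/\epsilon))$
in~\cite{KRS}. Both systems run in time polynomial in $n$ only if $b$
and $1/\delta$ are polynomial in $n$, and in that case we obtain the
following.

\begin{corollary}
Suppose that $b$ and $1/\delta$ are at most $n^{O(1)}$. There are
polynomial-time one-time stegosystems for $n$-bit messages that are
$(\epsilon,\delta)$-secure and $(\epsilon,\delta)$-correct
\begin{enumerate}
\item with $(1+o(1))n$ secret key bits and no public randomness, for
any $\epsilon<1$ with $\log(1/\epsilon)=o(n)$, and in particular for
$\epsilon=2^{-n/\log^a n}$ with any constant $a>0$;
\item with exactly $n$ secret key bits and a public seed of $O(n)$
bits, for $\epsilon=2^{-n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $t=O(\log(n/\epsilon))$ and $\log(\pi b)=O(\log t+\log n)$, so
Theorem~\ref{thm:main} gives $d=O(\log(n/\epsilon))$.
\qed
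\end{proof}

\section{A provably secure stegosystem for longer messages}

The passage to messages longer than the key is the usual
one~\cite{KRRS09,KRS}. Alice and Bob share a short seed for a
pseudorandom generator and expand it to the $n+d$ key bits of
Theorem~\ref{thm:main}. Suppose that no test of size $Z$ with access to
the channel oracle distinguishes the generator's output from uniform
with advantage above $\alpha$. The security experiment is a test of the
key, and so is the experiment of embedding and then extracting a fixed
message. Whenever these experiments, including the warden, have size at
most $Z$, the warden's advantage and the decoding error are each at
most $\epsilon+\alpha$.

\end{document}
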